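\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}{Conjecture}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\LL}{\mathbb L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bE}{\mathbf E}
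\newcommand{\bP}{\mathbf P}
\newcommand{\bCov}{\mathbf{Cov}}
\newcommand{\bVar}{\mathbf{Var}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\free}{\mathrm{free}}
\newcommand{\Dir}{\mathrm{Dir}}

\title[The GFF conditioned on its phases]{The Gaussian free field conditioned on its phases: scaling limit at all temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\phi$ be a two-dimensional discrete Gaussian free field (GFF) of which only $e^{iT\phi}$ is observed. Garban and Sep\'ulveda showed that the macroscopic averages of $\phi$ can be reconstructed when $T$ is small, and cannot when $T$ is large. We identify the scaling limit of the conditional law of $\phi$ for every $T>0$. We treat Dirichlet boundary conditions in any bounded Lipschitz domain and free boundary conditions in a square.
\begin{itemize}
\item After centring, the conditional law converges in probability to that of $\sigma(T)$ times a continuum GFF. The constant $\sigma(T)\in[0,1)$ is deterministic and is the same in all these settings.
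\item There is $T_c\in(2\sqrt\pi,\infty)$ such that $\sigma(T)=0$ for $T<T_c$, while $T^2\sigma(T)^2\ge 4\pi$ for $T\ge T_c$, the critical point included.
\end{itemize}
This is a quenched scaling limit for a disordered integer-valued height function throughout its rough phase. The proof is non-perturbative. It combines subadditivity of the Bayes risk, a Dirichlet form provided by the FKG inequality, and a planar argument on two conditionally independent copies of the field. We do not prove that the bound $4\pi$ is attained at $T_c$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Main result}
Let $\phi_n$ be a discrete GFF on $\frac1n\Z^2$. Its density is proportional to $\exp(-\frac12\sum_{xy}(\phi(x)-\phi(y))^2)$, where each edge is counted once. We consider two settings.
\begin{enumerate}
\item[(D)] $D\subset\R^2$ is a bounded Lipschitz domain and $\phi_n$ vanishes outside $D$.
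\item[(F)] $D$ is the square $Q:=(-1,1)^2$ and $\phi_n$ is the free-boundary GFF on $\Lambda_n:=\overline Q\cap\frac1n\Z^2$, pinned to $0$ at a vertex $x_0$.
\end{enumerate}
A \emph{test function} is a smooth function on $\overline D$, with zero mean in setting (F). We write $(u,v)_n:=n^{-2}\sum_x u(x)v(x)$, and $(u,v)$ for the scalar product of $L^2$. Let $G$ be the inverse of $-\Delta$ in $D$, with Dirichlet or Neumann boundary conditions. Then $(\phi_n,f)_n$ converges in law to $(\Phi,f)$, where $\Phi$ is the continuum GFF with covariance $G$.

Garban and Sep\'ulveda \cite{GS} asked how much of $\Phi$ can be read from the phases $e^{iT\phi_n}$. They proved that all of it can when $T$ is small and that part of it is lost when $T$ is large. They proposed this as a model of the Kosterlitz--Thouless (KT) transition. Our main theorem describes the lost part at every $T$. Set
\[
\widehat\phi_n:=\E\big[\phi_n\mid e^{iT\phi_n}\big].
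\]

\begin{theorem}\label{T.main}
For every $T>0$ there is $\sigma=\sigma(T)\in[0,1)$ such that the following holds in both settings \textup{(D)} and \textup{(F)}.
\begin{enumerate}[(a)]
\item For every test function $f$, as $n\to\infty$,
\begin{align*}
\E\big[e^{i(\phi_n-\widehat\phi_n,f)_n}\mid e^{iT\phi_n}\big]&\longrightarrow e^{-\frac12\sigma^2(f,Gf)},\\
\Var\big[(\phi_n,f)_n\mid e^{iT\phi_n}\big]&\longrightarrow\sigma^2(f,Gf),
\end{align*}
both in $L^1$.
\item Tested against any finite family of test functions, $(\widehat\phi_n,\phi_n-\widehat\phi_n)$ converges in law to $(\sqrt{1-\sigma^2}\,\Phi,\sigma\Phi')$, where $\Phi'$ is an independent copy of $\Phi$.
\item In setting \textup{(D)}, if $x_n\to x\in D$, then
\[
\E\big[(\phi_n(x_n)-\widehat\phi_n(x_n))^2\big]=\big(\sigma^2+o(1)\big)\frac{\log n}{2\pi}.
\]
\end{enumerate}
\end{theorem}

Thus the field splits in the limit into two independent free fields. The phases reveal the first one and say nothing about the second. The next theorem shows that the hidden part cannot appear continuously as $T$ increases.

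\begin{theorem}\label{T.jump}
The function $T\mapsto T\sigma(T)$ is nondecreasing and right-continuous. There is $T_c\in(2\sqrt\pi,\infty)$ such that
\[
\sigma(T)=0\quad\text{for }T<T_c,\qquad\qquad T^2\sigma(T)^2\ge4\pi\quad\text{for }T\ge T_c .
\]
\end{theorem}

For the reconstruction of macroscopic averages, the two theorems give the following answer.

\begin{corollary}\label{C.rec}
In either setting, let $f$ be a non-zero test function, $\delta>0$, and $\mathcal N$ a standard Gaussian variable. Then
\[
\lim_{n\to\infty}\ \inf_{S}\ \P\big[\,|S(e^{iT\phi_n})-(\phi_n,f)_n|\ge\delta\,\big]
=\P\big[\sigma(T)\sqrt{(f,Gf)}\,|\mathcal N|\ge\delta\big],
\]
where the infimum is over measurable functions $S$. In particular, $(\phi_n,f)_n$ can be reconstructed with vanishing error if and only if $T<T_c$.
\end{corollary}

\subsection{Integer-valued fields with shifted fibres}
Let $\mathbf a:=\frac T{2\pi}\phi_n$ modulo $1$. Given $\mathbf a$, the field $\frac T{2\pi}\phi_n$ is a GFF at inverse temperature $\beta=(2\pi/T)^2$ constrained to lie in $\mathbf a(x)+\Z$ at each vertex $x$. This is the $\mathbf a$-IV-GFF of \cite{GS}. Theorem \ref{T.main} is a quenched scaling limit for this model, with this law of the disorder, at every $\beta$. The effective inverse temperature is $\beta/\sigma^2$. By Theorem \ref{T.jump}, it is either infinite or at most $\pi$.

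Without disorder ($\mathbf a\equiv0$), delocalisation at small $\beta$ is due to Fr\"ohlich and Spencer \cite{FS}, and the GFF limit at small $\beta$ to Bauerschmidt, Park and Rodriguez \cite{BPR}. Lammers \cite{Lam} proved a dichotomy with a universal gap. A recent preprint of OpenAI \cite{OAI} obtains the GFF limit in the whole rough phase. It also identifies the critical effective inverse temperature, which is $\pi/2$ in the present normalisation.

The preprint \cite{OAI} is the closest work in method: it also starts from the variance of the average slope in free rectangles. It then relies on the inequalities of Regev and Stephens-Davidowitz \cite{RSD} and on Gaussian domination for centred lattice measures. Gaussian domination fails for general shifted fibres, and a fixed $\mathbf a$ has none of the symmetries of the lattice. We therefore need different arguments to reach general test functions and Dirichlet boundary conditions.

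On the reconstruction problem itself, Aru and Junnila \cite{AJ} proved that the continuum GFF is determined by its imaginary chaos. Through \cite[Section 6.1]{GS}, this gives reconstruction of macroscopic averages for $T<2\sqrt\pi$. Theorem \ref{T.jump} shows that the threshold is strictly larger. In the physics literature, Nahum and Jacobsen \cite[Section V]{NJ} study KT-like transitions of measured free fields by the replica method. To our knowledge, no scaling limit of the conditional law has appeared at any $T$ where reconstruction fails.

\subsection{Idea of the proof}
Cutting a free rectangle into pieces can only lose information. The Bayes risk for the average slope is therefore subadditive, and its limit defines $\sigma^2$. Estimating slopes block by block gives an estimator of any macroscopic average, whose risk is $\sigma^2$ times the prior variance. We call an average \emph{saturated} if this estimator is asymptotically optimal. The Cameron--Martin formula shows that saturated averages are conditionally Gaussian (Section \ref{S.prelim}). By construction, the average slope is saturated. The work is to show that all other averages are too.

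For \textbf{free boundary conditions} (Section \ref{S.free}), we add a large mass $\lambda$. If $C^\lambda$ is the averaged conditional covariance, then $\lambda-\lambda^2C^\lambda$ has nonpositive off-diagonal entries by the FKG inequality. As in the Beurling--Deny criterion \cite{BD}, splitting a function into its positive and negative parts can only lower this quadratic form. This carries saturation from affine functions to their positive parts, and these span a dense subspace.

With \textbf{Dirichlet boundary conditions} (Section \ref{S.dir}), the observer knows the field exactly on order $n$ boundary vertices. A priori these values could encode information about the bulk. Take two conditionally independent copies of the field. By cluster swapping \cite{She}, such information must travel along a sign cluster of their difference. The difficulty is that a cluster could reach the boundary through a thin arm that no covariance detects. We use planarity to exclude long arms that join two sides of a square. A superharmonicity inequality then reduces arms from the bulk to this case.

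The \textbf{bound $4\pi$} (Section \ref{S.jump}) comes from a second-moment estimate of the kind used for broadcasting on trees \cite{EKPS}. If $\sigma>0$, the average height modulo $2\pi/T$ becomes unobservable in large boxes. If $T^2\sigma^2<4\pi$, the information about it grows from one scale to the next.

Apart from the FKG inequality and classical facts on discrete Laplacians \cite{LL}, the proofs use one result from the literature: the lower bound of \cite{GS}, which gives $T_c<\infty$.

\section{Preliminaries}\label{S.prelim}

Edges are oriented rightwards or upwards, and $\nabla h(xy):=h(y)-h(x)$. We write $\ip{\cdot,\cdot}$ for the counting scalar product on vertices or edges, and $|F|^2:=\ip{F,F}$. The norm of $L^2(\R^2)$ is $\|\cdot\|$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Constants $c,C$ may depend on $T$. Set $\LL:=\frac{2\pi}T\Z$.

\subsection{White noise and observables}
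As in \cite[Section 5]{GS}, we build the fields from a white noise. Let $(W_e)$ be independent standard Gaussian variables indexed by the edges, and set $X(F):=\ip{W,F}$.

\begin{definition}
For a lattice rectangle $R$, let $\cO_R$ be the $\sigma$-field of events that depend only on the edges of $R$ and are invariant under $W\mapsto W+\nabla h$ for every $h:R\to\LL$. For a finite set of vertices $U$, let $\cO^0_U$ be the $\sigma$-field of events invariant under $W\mapsto W+\nabla h$ for every $\LL$-valued $h$ vanishing outside $U$. A variable measurable for the $\sigma$-field at hand is called an \emph{observable}.
\end{definition}

Disjoint rectangles give independent $\sigma$-fields. For $R\subset R'$ and $U\subset U'$,
\begin{equation}\label{E.incl}
\cO_R\subset\cO_{R'}\subset\cO^0_{U'}\subset\cO^0_U .
\end{equation}

Let $\nabla\phi$ be the orthogonal projection of $W$ on gradients of functions on $R$, with $\phi(x_0)=0$. Then $\phi$ is a free-boundary GFF and is independent of $W-\nabla\phi$. The $\sigma$-field $\cO_R$ is generated by $e^{iT\phi}$ and the restriction of $W-\nabla\phi$ to $R$. Hence \emph{the law of $\phi$ given $\cO_R$ is its law given $e^{iT\phi}$}. The same holds for $\cO^0_U$ and the GFF vanishing outside $U$. In both cases $\ip{\phi,g}=X(\nabla(-\Delta)^{-1}g)$, where $g$ has zero sum in the free case.

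Let $\tau_F$ be the shift $W\mapsto W+F$. If $Z$ is an observable, so is $Z\circ\tau_F$. The Cameron--Martin formula reads
\begin{equation}\label{E.CM}
\E\big[\Xi\, e^{X(F)}\big]=e^{|F|^2/2}\,\E[\Xi\circ\tau_F].
\end{equation}

\subsection{The effective variance}
Let $H_R$ be the sum of $W$ over the horizontal edges of $R$, and let $\cV(R):=\E\Var[H_R\mid\cO_R]$.

\begin{proposition}\label{P.sigma}
As both sides of $R$ tend to infinity, $\cV(R)/|R|$ converges to a limit $\sigma(T)^2\in[0,1)$. The function $\sigma$ is upper semicontinuous, and $T\sigma(T)$ is nondecreasing.
\end{proposition}

\begin{proof}
If $R$ has $a$ columns and $b$ rows, set $v(a,b):=\cV(R)+b\le ab$. Cut $R$ into two rectangles and estimate $H_R$ by the sum of the two conditional expectations. This is allowed by \eqref{E.incl}, and the two errors are independent. A vertical cut also leaves out $b$ horizontal edges. Thus $v$ is subadditive in each variable, and $v(a,b)/ab$ converges to its infimum. We call this infimum $\sigma^2$.

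Each $v(a,b)$ is continuous in $T$, so $\sigma$ is upper semicontinuous. Since $W_e$ is correlated with $\sin(TW_e)$, we have $v(2,1)<2$, and so $\sigma<1$.

Finally, $T^2\cV(R)$ is the minimal risk for estimating $TH_R$ from $TW$ modulo gradients of $2\pi\Z$-valued functions. For $T'>T$, write $T'W$ in law as $TW+\sqrt{T'^2-T^2}\,W'$, with $W'$ independent of $W$. Revealing $W'$ lowers the risk and gives back the problem at $T$.
\end{proof}

\subsection{Saturated fields}
A sequence $F_n$ of functions on the edges of $\frac1n\Z^2$, supported in a fixed bounded set, is called \emph{macroscopic with limit $F$} if the piecewise constant vector fields with components $nF_n$ converge to $F$ in $L^2$. For two such sequences, $\ip{F_n,F'_n}\to(F,F')$.

In both settings of the introduction,
\begin{equation}\label{E.macro}
(\phi_n,f)_n=X(F_n)+o_{L^2}(1),\qquad F_n\text{ macroscopic with limit }\nabla Gf .
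\end{equation}
This is the convergence in energy of the finite-difference Poisson problem. The error occurs only in setting (F), where it comes from the lattice mean of $f$, which is $O(1/n)$.

In this subsection, $\cO_n$ is either $\cO^0_{U_n}$ or $\cO_{R_n}$, where the rectangles $R_n$ converge to a non-degenerate rectangle. In the second case, edge functions are supported in $R_n$. The optimal error is
\[
\eps(F_n):=X(F_n)-\E[X(F_n)\mid\cO_n].
\]
By Jensen's inequality, it is bounded in every $L^p$.

Tile the lattice by square blocks $B$ with $\lfloor\sqrt n\rfloor$ vertices per side. When $\cO_n=\cO_{R_n}$, keep only the blocks contained in $R_n$. Let $\overline F_n$ be the orthogonal projection of $F_n$ on functions that are constant on the horizontal edges of each block, constant on its vertical edges, and zero elsewhere. The error of the block estimator is
\[
\cE(F_n):=X(F_n)-\sum_B\E\big[X(\overline F_n\1_B)\mid\cO_B\big].
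\]

\begin{lemma}\label{L.clt}
For any finite family of macroscopic sequences, the variables $X(F_n)$ and $\cE(F_n)$ converge jointly in law to a centred Gaussian vector. Moreover,
\[
\lim\E[\cE(F_n)\cE(F'_n)]=\lim\E[\cE(F_n)X(F'_n)]=\sigma^2(F,F').
\]
\end{lemma}

\begin{proof}
Approximating $F$ by continuous fields shows that $|F_n-\overline F_n|\to0$ and $\max_B|F_n\1_B|\to0$. Up to $o_{L^2}(1)$, all variables are therefore sums of independent centred block terms. The fourth moment of a block term is at most $C|F_n\1_B|^4$. By the symmetries of a square, the errors on the horizontal and vertical sums in $B$ have covariance matrix $\cV(B)\,\mathrm{Id}$. Their covariance with the sums themselves is the same matrix. Lyapunov's theorem and Proposition \ref{P.sigma} conclude.
\end{proof}

By \eqref{E.incl}, $\cE(F_n)-\eps(F_n)$ is an observable, so it is orthogonal to $\eps(F_n)$. Hence
\begin{equation}\label{E.pyth}
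\|\eps(F_n)\|_2^2+\|\cE(F_n)-\eps(F_n)\|_2^2\longrightarrow\sigma^2\|F\|^2 .
\end{equation}

\begin{definition}
The field $F$ is \emph{saturated} for $(\cO_n)$ if $\|\eps(F_n)\|_2^2\to\sigma^2\|F\|^2$. Equivalently, $\|\cE(F_n)-\eps(F_n)\|_2\to0$.
\end{definition}

The maps $\eps$ and $\cE$ are linear and bounded uniformly in $n$. So saturation depends only on the limit $F$, and \emph{saturated fields form a closed subspace of $L^2$}. Constant fields are saturated for $(\cO_{R_n})$, by Proposition \ref{P.sigma}. If $\sigma=0$, every field is saturated.

\begin{lemma}[Integration by parts]\label{L.ibp}
Let $F$ be saturated. Let $\xi_n=(X(F^1_n),\dots,X(F^k_n))$, where the $F^j_n$ are macroscopic with linearly independent limits $F^j$. If $\Psi\in C^1(\R^k)$ and its gradient have polynomial growth, then
\[
\E\Big[\eps(F_n)\Psi(\xi_n)-\sigma^2\sum_j(F,F^j)\,\partial_j\Psi(\xi_n)\ \Big|\ \cO_n\Big]\longrightarrow0\quad\text{in }L^1 .
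\]
\end{lemma}

\begin{proof}
Let $F'_n$ be macroscopic. Write $\eps=\eps(F_n)$, $\tau=\tau_{F'_n}$ and $b=\sigma^2(F,F')$. By \eqref{E.CM}, saturation and Lemma \ref{L.clt},
\[
\E\big[(\eps\circ\tau-b)^2\big]=\E\big[(\eps-b)^2e^{X(F'_n)-|F'_n|^2/2}\big]\longrightarrow\sigma^2\|F\|^2 .
\]
The variable $\eps\circ\tau-b-\eps$ is an observable, hence orthogonal to $\eps$. As $\E[\eps^2]$ has the same limit, this variable tends to $0$ in $L^2$. Uniformly over observables $|Z|\le1$, we get
\[
\E\big[Z(\eps-b)e^{X(F'_n)}\big]=e^{|F'_n|^2/2}\,\E[(Z\circ\tau)\,\eps]+o(1)=o(1).
\]
This proves the claim for $\Psi(\xi)=e^{s\cdot\xi}$, $s\in\R^k$. Such functions span a dense subspace of the Sobolev space $H^1$ of the limit law of $\xi_n$. The upper limit of the $L^1$ norm in the statement is at most $C\|\Psi\|_{H^1}$, so the general case follows.
\end{proof}

\begin{corollary}\label{C.gauss}
If $F$ is saturated, then, in $L^1$,
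\[
\E[\eps(F_n)^2\mid\cO_n]\to\sigma^2\|F\|^2,\qquad \E[e^{i\eps(F_n)}\mid\cO_n]\to e^{-\sigma^2\|F\|^2/2}.
\]
\end{corollary}

\begin{proof}
We may assume $F\ne0$. Apply Lemma \ref{L.ibp} with $\xi_n=X(F_n)$. The choice $\Psi(\xi)=\xi$ gives the first limit. The choice $\Psi(\xi)=e^{is\xi}$ shows that $\varphi_n(s):=\E[e^{is\eps(F_n)}\mid\cO_n]$ satisfies $\varphi_n'(s)+s\sigma^2\|F\|^2\varphi_n(s)\to0$ in $L^1$. These $L^1$ norms are bounded for $s\in[0,1]$, so we can integrate in $s$.
\end{proof}

\subsection{Massive fields and noisy observations}
For $\lambda>0$, let $\P^\lambda$ be the law on functions $\phi:\Lambda_n\to\R$ with density proportional to
\[
\exp\Big(-\frac12|\nabla\phi|^2-\frac\lambda2(\phi,\phi)_n\Big).
\]
We use a free version, with no constraint, and a Dirichlet version, with $\phi=0$ on $\partial\Lambda_n$. The value $\lambda=0$ refers to the fields of the introduction. Let $\cT$ be the $\sigma$-field generated by $e^{iT\phi}$. Bold symbols $\bP,\bE,\bVar,\bCov$ are conditional on $\cT$.

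Let $\zeta$ be an independent standard white noise on the vertices, and set
\[
Y_s:=\phi+ns^{-1/2}\zeta .
\]
Given $\cT$, or given $(\cT,Y_s)$, the law of $\phi$ is a product measure weighted by $\exp(\sum_{xy}\phi(x)\phi(y))$. By the FKG inequality \cite{FKG}, square-integrable nondecreasing functions are nonnegatively correlated under such a law.

Suppose that $\lambda>0$, or that the boundary conditions are Dirichlet. Then $\phi-\E[\phi\mid Y_s]$ is independent of $Y_s$ and has law $\P^{\lambda+s}$. Given $Y_s$, its phases determine those of $\phi$ and conversely. Therefore
\begin{equation}\label{E.side}
\E^\lambda\Var[\ip{\phi,g}\mid\cT,Y_s]=\E^{\lambda+s}\,\bVar[\ip{\phi,g}].
\end{equation}

For $\#\in\{\free,\Dir\}$, define the quadratic forms
\[
C^\lambda_\#(u):=\E^\lambda\,\bVar[(\phi,u)_n],\qquad
\cD^\lambda_\#(u):=\lambda(u,u)_n-\lambda^2C^\lambda_\#(u).
\]
The next lemma turns upper bounds on $\cD^\lambda$ into lower bounds on the massless risk.

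\begin{lemma}\label{L.test}
For $\lambda>0$ and all $u,f:\Lambda_n\to\R$, where $f$ has zero sum in the free case,
\[
C^0_\#(f)\ge2(u,f)_n-\cD^\lambda_\#(u)-\lambda^{-1}(f,f)_n .
\]
\end{lemma}

\begin{proof}
Let $0<\lambda_0<\lambda$ and $s=\lambda-\lambda_0$. Under $\P^{\lambda_0}$, estimate $(\phi,u)_n$ by
\[
(Y_s,u-f/s)_n+s^{-1}\bE[(\phi,f)_n].
\]
By \eqref{E.side}, the risk of this estimator is at least $C^\lambda_\#(u)$. Thus
\[
C^\lambda_\#(u)\le s^{-1}(u-f/s,u-f/s)_n+s^{-2}C^{\lambda_0}_\#(f).
\]
Let $\lambda_0\to0$ at fixed $n$. Using the optimal massless estimator under $\P^{\lambda_0}$ shows that $\limsup C^{\lambda_0}_\#(f)\le C^0_\#(f)$. Multiply by $\lambda^2$ and rearrange.
\end{proof}

\section{Free boundary conditions}\label{S.free}

In this section $\cO_n=\cO_{\Lambda_n}$, and we prove the following.

\begin{proposition}\label{P.free}
For every $u\in H^1(Q)$, the field $\nabla u$ is saturated for $(\cO_{\Lambda_n})$.
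\end{proposition}

There is nothing to prove if $\sigma=0$, so \emph{we assume $\sigma>0$ throughout the section}.

\subsection{The phase of the average height cannot be observed}
Let $R$ be a rectangle and $q$ a signed measure on $R$. A complex function $S$ of the noise in $R$ has \emph{charge $q$} if
\[
S\circ\tau_{\nabla h}=e^{iT\ip{q,h}}S\qquad\text{for all }h:R\to\LL .
\]
Charges add under products, and observables have charge $0$. If $\ip{F,\nabla h}=\ip{q,h}$ for all $h$, then $e^{iTX(F)}$ and $e^{iT\cE(F)}$ have charge $q$.

Let $\nu$ be the uniform probability on the right column of $\Lambda_n$, and let $\phi$ be the pinned massless field. For $j\in\Z\setminus\{0\}$, set
\[
S_j:=e^{ijT\ip{\phi,\nu}},\qquad
\chi_j:=S_j\,\overline{\E[S_j\mid\cO_n]},\qquad
\gamma_j(n):=\big\|\E[S_j\mid\cO_n]\big\|_2^2 .
\]
Both $S_j$ and $\chi_j$ have charge $j\nu$. Every variable $S$ of charge $j\nu$ is $S_j$ times an observable. Hence
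\begin{equation}\label{E.gamma}
|\chi_j|\le1,\qquad\E[\chi_j]=\E|\chi_j|^2=\gamma_j(n),\qquad|\E S|^2\le\gamma_j(n)\,\E|S|^2 .
\end{equation}

\begin{lemma}\label{L.phase}
For $j\ne0$, we have $\gamma_j(n)\to0$. More generally, let $\xi_n=(X(F_n^1),\dots,X(F_n^k))$ with macroscopic $F^i_n$, and let $\Psi$ be continuous with polynomial growth. Then
\[
\E[S_j\Psi(\xi_n)\mid\cO_n]\longrightarrow0\quad\text{in }L^2 .
\]
The same holds with $e^{ijT\Theta}$ in place of $S_j$, where $\Theta$ is the average of $\phi$ over $\Lambda_n$.
\end{lemma}

\begin{proof}
Fix an integer $N$. Place three rectangles $R_1,R_2,R_3$ of the same height in a row, and call their union $R$. We take $R_1$ and $R_3$ to be copies of $\Lambda_n$, and $R_2$ to have macroscopic length $N$. Let $\nu_1$ be uniform on the right column of $R_1$, and $\nu_3$ uniform on the left column of $R_3$. Let $\chi^1$ be the copy of $\chi_j$ in $R_1$, and $\chi^3$ its mirror copy in $R_3$. Their charges are $j\nu_1$ and $j\nu_3$.

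Let $F_n$ be equal to $1/(2n+1)$ on the horizontal edges of $R$, and to $0$ on the vertical ones. Split it into its restrictions $F_n^1$ and $F_n^3$ to $R_1$ and $R_3$, and the remainder $F_n^2$. Let $\cE_i:=\cE(F^i_n)$, built with the blocks inside $R_i$. The variances of $\cE_1$ and $\cE_3$ tend to $\sigma^2$, and that of $\cE_2$ tends to $\sigma^2N/2$.

We have $\ip{F^2_n,\nabla h}=\ip{\nu_3-\nu_1,h}$. Hence
\[
Z:=\chi^1\,\overline{\chi^3}\,e^{ijT\cE_2}
\]
has charge $0$, which means that it is $\cO_R$-measurable. Constant fields are saturated in $R$, so $\E[Z(\cE_1+\cE_2+\cE_3)]\to0$. On the other hand, $(\chi^1,\cE_1)$, $\cE_2$ and $(\chi^3,\cE_3)$ are independent. With $\gamma=\gamma_j(n)$, Lemma \ref{L.clt} shows that this expectation equals
\[
e^{-j^2T^2\sigma^2N/4}\Big(\gamma\,\E[\chi^1\cE_1]+\gamma\,\E[\overline{\chi^3}\cE_3]+\tfrac i2\,jT\sigma^2N\gamma^2\Big)+o(1).
\]
It follows that $\limsup_n\gamma^2\le4/(|j|T\sigma N)$. Since $N$ is arbitrary, $\gamma_j(n)\to0$.

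Next, let $F'_n$ be macroscopic. The shift $\tau_{F'_n}$ multiplies $S_j$ by a deterministic phase. By \eqref{E.CM}, for every observable $|Z|\le1$,
\[
\big|\E[ZS_je^{X(F'_n)}]\big|\le e^{|F'_n|^2/2}\sqrt{\gamma_j(n)}\longrightarrow0 .
\]
Real exponentials span a dense subspace of $L^2$ of any Gaussian law. This gives the second claim in $L^1$, and bounded fourth moments give it in $L^2$. Finally, $\Theta-\ip{\phi,\nu}=X(F''_n)$ for a macroscopic horizontal field $F''_n$. The corresponding factor can be absorbed in $\Psi$.
\end{proof}

\subsection{The conditional covariance of the massive field}
Let $(e_k)$ be the eigenfunctions of the free Laplacian on $\Lambda_n$, orthonormal for $(\cdot,\cdot)_n$, and set $\mu_k:=|\nabla e_k|^2$. They are products of cosines indexed by pairs $k$ of nonnegative integers, and $\mu_k\ge c|k|^2$. For fixed $k$, they converge with their gradients to the Neumann eigenfunctions of $Q$.

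Call a sequence $g_n$ of signed measures on $\Lambda_n$ \emph{admissible} if each $\ip{g_n,e_k}$ converges and
\[
\lim_{K\to\infty}\ \limsup_n\sum_{|k|>K}\mu_k^{-1}\ip{g_n,e_k}^2=0 .
\]
Its limit $g$ lies in the dual of $H^1(Q)$. We need two examples. The first is $n^{-2}f$, with $f$ bounded and continuous almost everywhere. The second is the uniform probability on a macroscopic segment of $\partial\Lambda_n$. Its coefficients are $O(1/(1+k_i))$, where $i$ is the direction of the segment. Define
\[
\Gamma_\lambda:=(\lambda-\sigma^{-2}\Delta)^{-1}\quad\text{in $Q$, with Neumann boundary conditions,}
\]
and write $\Gamma_\lambda(g,g')$ for its bilinear form.

\begin{lemma}\label{L.ward}
Fix $\lambda>0$. Let $g_n,g'_n$ be admissible, and suppose that $\nabla\Gamma_\lambda g$ is saturated. Then, under the free measure $\P^\lambda$,
\[
\bCov\big[\ip{\phi,g_n},\ip{\phi,g'_n}\big]\longrightarrow\Gamma_\lambda(g,g')\quad\text{in }L^1 .
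\]
\end{lemma}

\begin{proof}
\emph{Step 1: comparison with the massless law.}
Write $\phi=\phi^\circ+t$, where $t$ is the spatial average, and expand $\phi^\circ=\sum_{k\ne0}\mu_k^{-1/2}\xi_ke_k$. Under the massless law, the $\xi_k=X(\mu_k^{-1/2}\nabla e_k)$ are independent standard Gaussian variables. Under $\P^\lambda$, the variable $t$ is independent of $\phi^\circ$ and has density $p(t)\propto e^{-\lambda(1,1)_nt^2/2}$. The density of $\phi^\circ$ with respect to the massless law is
\[
\rho=\prod_{k\ne0}\sqrt{1+\lambda/\mu_k}\;e^{-\lambda\xi_k^2/(2\mu_k)} .
\]
Each factor has mean $1$ and second moment at most $1+\lambda^2/\mu_k^2$. So $\rho$ is bounded in $L^2$. If $\rho_K$ is the product over $|k|\le K$, then $\|\rho-\rho_K\|_2\to0$ as $K\to\infty$, uniformly in $n$.

\emph{Step 2: reduction.}
Let $a_n:=\sum_k(\lambda+\mu_k/\sigma^2)^{-1}\ip{g_n,e_k}e_k$. Then $\nabla a_n$ is macroscopic with limit $\nabla\Gamma_\lambda g$, and
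\[
\ip{\phi,g_n}=\sigma^{-2}\ip{\nabla\phi,\nabla a_n}+\lambda(\phi,a_n)_n .
\]
The massless error $\eps=\eps(\nabla a_n)$ equals $\ip{\nabla\phi,\nabla a_n}$ minus a function of $e^{iT(\phi-\phi(x_0))}$. We define it by the same formula under $\P^\lambda$. The variable
\[
N:=\sigma^{-2}\eps+\lambda(\phi,a_n)_n
\]
then differs from $\ip{\phi,g_n}$ by a $\cT$-measurable term. By Step 1, it is bounded in every $L^p(\P^\lambda)$. Let $\partial$ be the derivative in the direction $a_n$. Since $\partial\ip{\phi,g'_n}\to\Gamma_\lambda(g,g')$, it suffices to prove that
\begin{equation}\label{E.claim}
\E^\lambda\big[Z(N\Xi-\partial\Xi)\big]\longrightarrow0\qquad\text{for }\Xi=1\text{ and }\Xi=\ip{\phi,g'_n},
\end{equation}
uniformly over $\cT$-measurable $|Z|\le1$.

Replace $\rho$ by $\rho_K$, and keep only the modes $|k|\le K$ in $\Xi$ and in $(\phi,a_n)_n$. The resulting error in \eqref{E.claim} vanishes as $n\to\infty$ and then $K\to\infty$. After this truncation, $\partial(p\rho_K)=-\lambda(\phi,a_n)_n\,p\rho_K$. Therefore
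\[
H(t):=p\rho_K(N\Xi-\partial\Xi)=\sigma^{-2}\eps\,p\rho_K\Xi-\partial(p\rho_K\Xi).
\]
Only finitely many coefficients now depend on $n$, and they converge.

\emph{Step 3: Poisson summation.}
We have $\phi(x_0)=t-\Theta$, where $\Theta$ is the average of the pinned field $\phi-\phi(x_0)$. So $Z=Z_{t-\Theta}$, where $\alpha\mapsto Z_\alpha$ is $\frac{2\pi}T$-periodic and each $Z_\alpha$ is a massless observable. Write $\widehat H(s):=\int H(t)e^{-ist}dt$. Then
\[
\int_\R Z_{t-\Theta}H(t)\,dt=\frac T{2\pi}\int_0^{2\pi/T}Z_\alpha\sum_{j\in\Z}e^{ijT(\alpha+\Theta)}\widehat H(jT)\,d\alpha .
\]
The truncated version of \eqref{E.claim} is thus bounded by
\[
\sum_{j\in\Z}\big\|\E[e^{ijT\Theta}\widehat H(jT)\mid\cO_n]\big\|_1,
\]
computed under the massless law. The terms decay rapidly in $j$, uniformly in $n$, because $H$ is a Gaussian times a polynomial in $t$.

Each $\widehat H(jT)$ has the form $\eps\Psi_1(\xi)+\Psi_2(\xi)$, and $\eps$ is $X(\nabla a_n)$ minus an observable bounded in $L^2$. So the terms with $j\ne0$ tend to $0$ by Lemma \ref{L.phase}. For $j=0$, the derivative in $t$ integrates to zero, which leaves
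\[
\widehat H(0)=\sigma^{-2}\eps\Psi-\partial\Psi,\qquad\Psi(\xi):=\int p\rho_K\Xi\,dt .
\]
Since $\partial\xi_k=\ip{\nabla a_n,\mu_k^{-1/2}\nabla e_k}$, this term tends to $0$ by Lemma \ref{L.ibp}.
\end{proof}

\subsection{From affine functions to all functions}

\begin{proof}[Proof of Proposition \ref{P.free}]
Let $a$ be an affine function, so that $\nabla a$ is saturated. Let $b_n:=-\sigma^{-2}\Delta a$, computed with the free Laplacian of $\Lambda_n$. It is a combination of the uniform measures on the four sides, so it is admissible. Apply Lemma \ref{L.ward} with
\[
g_n=\lambda n^{-2}a+b_n,\qquad g'_n=\lambda n^{-2}a-b_n .
\]
Here $\Gamma_\lambda g=a$, and we obtain
\[
\lambda^2C^\lambda_\free(a)-\E^\lambda\,\bVar[\ip{\phi,b_n}]\longrightarrow\lambda\|a\|^2-\sigma^{-2}\|\nabla a\|^2 .
\]
In particular,
\begin{equation}\label{E.affine}
\limsup_n\cD^\lambda_\free(a)\le\sigma^{-2}\|\nabla a\|^2 .
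\end{equation}

Let $a_+$ and $a_-$ be the positive and negative parts of $a$. We have $(a_+,a_-)_n=0$. By the FKG inequality, $(\phi,a_+)_n$ and $(\phi,a_-)_n$ have nonnegative conditional covariance. Hence
\begin{equation}\label{E.BD}
\cD^\lambda_\free(a_+)+\cD^\lambda_\free(a_-)\le\cD^\lambda_\free(a).
\end{equation}

Let $w_\pm$ be finite combinations of Neumann eigenfunctions of $Q$. Apply Lemma \ref{L.test} with $u=a_\pm$, and with $f$ equal to $-\sigma^{-2}\Delta w_\pm$ minus its lattice mean. Add the two inequalities and use \eqref{E.affine} and \eqref{E.BD}. Letting $n\to\infty$ and then $\lambda\to\infty$ gives
\[
\liminf_n\sum_\pm\|\eps(\nabla w_\pm)\|_2^2\ \ge\ \sigma^2\Big(2\sum_\pm(\nabla a_\pm,\nabla w_\pm)-\|\nabla a\|^2\Big).
\]
Now let $w_\pm\to a_\pm$ in $H^1(Q)$. Since $\|\nabla a\|^2=\sum_\pm\|\nabla a_\pm\|^2$,
\[
\liminf_n\sum_\pm\|\eps(\nabla a_\pm)\|_2^2\ge\sigma^2\sum_\pm\|\nabla a_\pm\|^2 .
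\]
Each term obeys the opposite bound by \eqref{E.pyth}. So $\nabla a_+$ is saturated.

The closed span in $H^1(Q)$ of the functions $a_+$ contains every smooth function of one linear coordinate. It therefore contains all trigonometric polynomials, and equals $H^1(Q)$.
\end{proof}

The hypothesis of Lemma \ref{L.ward} is now known to hold for every admissible $g_n$.

\begin{corollary}\label{C.massive}
If $\sigma>0$, then for all $\lambda>0$ and all admissible $g_n,g'_n$, we have $\bCov[\ip{\phi,g_n},\ip{\phi,g'_n}]\to\Gamma_\lambda(g,g')$ in $L^1$ under the free measure $\P^\lambda$.
\end{corollary}

\section{Dirichlet boundary conditions}\label{S.dir}

The main step is to show that, for a large mass, the exact boundary values say almost nothing about the bulk.

\begin{proposition}\label{P.bdry}
Assume $\sigma>0$, and set $m:=\sigma\sqrt\lambda$. For $\lambda$ large enough and every bounded $u$ supported in $[-\frac14,\frac14]^2$,
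\[
\limsup_n\big(C^\lambda_\free(u)-C^\lambda_\Dir(u)\big)\le C\,(\sup|u|)^2\,m^4e^{-m/4}.
\]
\end{proposition}

In the next three subsections we assume $\sigma>0$ and work under the free measure $\P^\lambda$. Constants do not depend on $\lambda$. We identify a bounded function $f$ on $\overline Q$ with the measure $n^{-2}f$.

\subsection{Two copies and their clusters}
Let $\phi^1,\phi^2$ be two copies of $\phi$ that are independent given $\cT$, and set $h:=\phi^1-\phi^2$. Declare the edge $xy$ open if $U_{xy}>e^{-h(x)h(y)}$, where the $U_{xy}$ are independent uniform variables on $[0,1]$. A \emph{cluster} is a connected component of $\{h\ne0\}$ for the open edges. On each cluster $\cC$, the function $h$ has a constant sign $s_\cC$. We use two facts.

First, \emph{given $\cT$, $\phi^1+\phi^2$, $|h|$ and the open edges, the signs $s_\cC$ are independent and uniform}. Indeed, given the first three of these, the signs of $h$ form an Ising model with couplings $\frac12|h(x)h(y)|$. The open edges are its Edwards--Sokal representation \cite{ES}.

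Second, \emph{under $\bP$, the family $(\phi^1,-\phi^2,U)$ satisfies the FKG inequality}, because it is made of three independent families that do. The event that two sets are joined by a positive cluster is nondecreasing in these variables.

For a measure $g\ge0$, let $M_\cC(g):=\sum_{x\in\cC}|h(x)|g(x)$. Then $\ip{h,g}=\sum_\cC s_\cC M_\cC(g)$. Averaging over the signs, we get for $p\ge1$
\begin{align}
\bE\sum_\cC M_\cC(g)M_\cC(g')&=2\,\bCov[\ip{\phi,g},\ip{\phi,g'}],\label{E.cov}\\
\bE\Big[\Big(\sum_\cC M_\cC(g)^2\Big)^p\Big]&\le\bE\big[|\ip{h,g}|^{2p}\big].\label{E.mom}
\end{align}

\subsection{Crossings are unlikely}
Let $\mathsf{Cross}$ be the event that a cluster joins the left and right sides of $\Lambda_n$. Such a cluster need not carry any mass, so \eqref{E.cov} does not bound this event directly. We use planarity to attach mass to both ends.

\begin{lemma}\label{L.cross}
For $m$ large enough, $\limsup_n\P[\mathsf{Cross}]\le Cm^4e^{-2m}$.
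\end{lemma}

\begin{proof}
Cut each side of the square into arcs of length between $1/m$ and $2/m$. For an arc $J$, let $J^-$ and $J^+$ be its two neighbours along the boundary. Let $g_J^\pm$ be the uniform probabilities on them, and $g_J:=g_J^-+g_J^+$. Define
\[
N_J:=\sum_{\cC:\,s_\cC=+}M_\cC(g_J^-)M_\cC(g_J^+).
\]
This is a sum of $h(x)h(y)g_J^-(x)g_J^+(y)$ over pairs $x,y$ joined by a positive cluster. So it is a nondecreasing function of $(\phi^1,-\phi^2,U)$.

The kernel of $\Gamma_\lambda$ is $\frac{\sigma^2}{2\pi}\sum_{y'}K_0(m|x-y'|)$, where $K_0$ is the modified Bessel function and $y'$ runs over the reflected images of $y$. If $J$ is on the right side and $J'$ on the left side, this gives
\begin{equation}\label{E.bessel}
\Gamma_\lambda(g_J^-,g_J^+)\ge c,\qquad\Gamma_\lambda(g_J,g_J)\le C,\qquad\Gamma_\lambda(g_J,g_{J'})\le Ce^{-2m}.
\end{equation}
The first two bounds also hold for $J'$.

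By \eqref{E.cov} and Corollary \ref{C.massive}, $\bE N_J\ge c/2$ with probability $1-o(1)$. Since $(\lambda-\Delta)^{-1}\le\sigma^{-2}\Gamma_\lambda$, the Gaussian variable $\ip{\phi,g_J}$ has variance at most $C$ for large $n$. By \eqref{E.mom} and Jensen's inequality,
\[
\big\|\bE[N_J^2]\big\|_m\le\|\ip{h,g_J}\|_{4m}^4\le Cm^2 .
\]
Markov's inequality gives $\bE[N_J^2]\le e^3Cm^2$ outside an event of probability $e^{-3m}$. By H\"older's inequality, with probability at least $1-e^{-3m}-o(1)$,
\begin{equation}\label{E.NJ}
\bE\sqrt{N_J}\ \ge\ \bE[N_J]^{3/2}\,\bE[N_J^2]^{-1/2}\ \ge\ c/m .
\end{equation}
The same holds for $J'$.

Let $E_{J,J'}$ be the event that a positive cluster $\cC$ joins $J$ to $J'$. The arcs $J^-,J,J^+,J'$ appear in this order along the boundary. So every path from $J^-$ to $J^+$ meets $\cC$, and $\cC$ is the only cluster that can contribute to $N_J$. Hence $\sqrt{N_J}\le M_\cC(g_J)$ on this event, and likewise for $J'$. By the FKG inequality and \eqref{E.cov},
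\[
\bP[E_{J,J'}]\;\bE\sqrt{N_J}\;\bE\sqrt{N_{J'}}
\le\bE\big[\1_{E_{J,J'}}\sqrt{N_JN_{J'}}\big]
\le2\,\bCov[\ip{\phi,g_J},\ip{\phi,g_{J'}}].
\]
With \eqref{E.bessel}, \eqref{E.NJ} and Corollary \ref{C.massive}, we get $\limsup_n\P[E_{J,J'}]\le Cm^2e^{-2m}$. Sum over the two signs and the $O(m^2)$ pairs of arcs.
\end{proof}

\subsection{The boundary values do not reveal the bulk}
The next lemma says that an increasing quantity that is correlated with the bulk must also be correlated with the left side. Let $g$ be the uniform probability on the left side, and let $m':=\sigma\sqrt{\lambda+1}\le m+1$. Set
\[
w(x):=\Gamma_{\lambda+1}g\,(x)=\frac{\sigma^2\cosh(m'(1-x_1))}{2m'\sinh(2m')} .
\]

\begin{lemma}\label{L.super}
Let $A_n$ be a function of $\phi$ that is bounded in $L^2$ and nondecreasing in $\phi$ for each fixed value of $e^{iT\phi}$. Then
\[
\E\,\bCov[A_n,(\phi,w)_n]\le\E\,\bCov[A_n,\ip{\phi,g}]+o(1).
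\]
\end{lemma}

\begin{proof}
Recall that $Y_1=\phi+n\zeta$, and write $\widetilde\phi:=\phi-\bE\phi$. The variable
\[
\Upsilon:=\ip{\widetilde\phi,g}-(\widetilde\phi+n\zeta,w)_n
\]
is the error of an estimator of $\ip{\phi,g}$ based on $(\cT,Y_1)$. We have $\Gamma_\lambda(g-w)=w$. So Corollary \ref{C.massive} gives
\[
\E[\Upsilon^2]\longrightarrow\Gamma_\lambda(g-w,g-w)+\|w\|^2=\Gamma_{\lambda+1}(g,g).
\]
By \eqref{E.side} and the same corollary, this is also the limit of the optimal risk. Hence $\Upsilon$ is within $o_{L^2}(1)$ of $\ip{\phi,g}-\E[\ip{\phi,g}\mid\cT,Y_1]$. The FKG inequality given $(\cT,Y_1)$ now yields $\E[A_n\Upsilon]\ge-o(1)$. Since $\zeta$ is independent of $A_n$, this is the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P.bdry}]
Let $f:=\1_{\{|x_1|\le1/4\}}$, and let $\mathcal R$ be the set of clusters that meet the right side. Define
\[
A^*:=\sum_{\cC\in\mathcal R}s_\cC M_\cC(f),\qquad A:=\E[A^*\mid\phi^1].
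\]
Raising $h$ enlarges the positive clusters and shrinks the negative ones. So $A^*$ is nondecreasing in $h$, and $A$ is nondecreasing in $\phi^1$ for fixed phases. Moreover, $A^*$ changes sign when the two copies are exchanged. For every $g'\ge0$ we thus have
\[
2\,\E\,\bCov[A,\ip{\phi^1,g'}]=\E[A^*\ip{h,g'}]=\E\sum_{\cC\in\mathcal R}M_\cC(f)M_\cC(g').
\]
Lemma \ref{L.super} becomes
\begin{equation}\label{E.key}
\E\sum_{\cC\in\mathcal R}M_\cC(f)M_\cC(w)\le\E\sum_{\cC\in\mathcal R}M_\cC(f)M_\cC(g)+o(1).
\end{equation}

The sum on the right vanishes outside $\mathsf{Cross}$. By the Cauchy--Schwarz and H\"older inequalities, \eqref{E.mom} and Lemma \ref{L.cross}, its expectation is at most
\[
\P[\mathsf{Cross}]^{3/4}\,\|(h,f)_n\|_8\,\|\ip{h,g}\|_8\le Cm^3e^{-3m/2}+o(1).
\]
On the left of \eqref{E.key}, we use $w\ge cm^{-1}e^{-5m/4}f$. This gives
\begin{equation}\label{E.mass}
\limsup_n\E\sum_{\cC\in\mathcal R}M_\cC(f)^2\le Cm^4e^{-m/4}.
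\end{equation}
By symmetry, the analogous bound holds for the other three sides.

Given its boundary values, $\phi$ is a Dirichlet massive field plus a known function. Therefore
\[
C^\lambda_\Dir(u)=\E\Var[(\phi,u)_n\mid\cT,\phi|_{\partial\Lambda_n}].
\]
By conditional independence of the two copies,
\[
C^\lambda_\free(u)-C^\lambda_\Dir(u)=\frac12\,\Big\|\E\big[(h,u)_n\mid\cT,\phi^1|_{\partial\Lambda_n},\phi^2|_{\partial\Lambda_n}\big]\Big\|_2^2 .
\]
Condition further on $\phi^1+\phi^2$, $|h|$ and the open edges. The signs of the clusters that avoid the boundary remain uniform. So the last expression is at most
\[
\frac12\,\E\sum_{\cC\cap\partial\Lambda_n\ne\emptyset}M_\cC(|u|)^2,
\]
and \eqref{E.mass} concludes.
\end{proof}

\subsection{Proof of Theorem \ref{T.main}(a), (b) and of Corollary \ref{C.rec}}
Let $D_n:=D\cap\frac1n\Z^2$.

\begin{proposition}\label{P.dir}
For every $u\in H^1_0(D)$, the field $\nabla u$ is saturated for $(\cO^0_{D_n})$.
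\end{proposition}

\begin{proof}
We may assume $\sigma>0$. Suppose first that $D=Q$ and that $u$ is smooth and supported in $(-\frac14,\frac14)^2$. By Corollary \ref{C.massive},
\[
\cD^\lambda_\free(u)\longrightarrow\lambda(u,u-\lambda\Gamma_\lambda u)\le\sigma^{-2}\|\nabla u\|^2 .
\]
Proposition \ref{P.bdry} then gives
\[
\limsup_{\lambda\to\infty}\ \limsup_n\ \cD^\lambda_\Dir(u)\le\sigma^{-2}\|\nabla u\|^2 .
\]
Lemma \ref{L.test} with $f=-\sigma^{-2}\Delta u$ yields $\liminf_n\|\eps(\nabla u)\|_2^2\ge\sigma^2\|\nabla u\|^2$. So $\nabla u$ is saturated.

Now let $D$ be general. Suppose that $u$ is smooth and supported in a square whose fourfold dilation $Q'$ lies in $D$. By translation and scaling, $\nabla u$ is saturated for the Dirichlet problem in lattice squares $Q'_n\subset D_n$ that approximate $Q'$. By \eqref{E.incl}, the risk in $D_n$ is at least as large, so $\nabla u$ is saturated there too. A partition of unity shows that such functions span $C_c^\infty(D)$, which is dense in $H_0^1(D)$.
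\end{proof}

By Propositions \ref{P.free} and \ref{P.dir}, the field $\nabla Gf$ of \eqref{E.macro} is saturated in both settings. Its squared norm is $(f,Gf)$. Part (a) of Theorem \ref{T.main} is then Corollary \ref{C.gauss}. Saturation also gives $(\phi_n-\widehat\phi_n,f)_n=\cE(F_n)+o_{L^2}(1)$, so part (b) follows from Lemma \ref{L.clt}.

For Corollary \ref{C.rec}, the estimator $(\widehat\phi_n,f)_n$ achieves the stated limit. If $\sigma>0$, part (a) applied to the multiples of $f$ shows that the conditional distribution function of $(\phi_n-\widehat\phi_n,f)_n$ converges uniformly, in probability, to the Gaussian one. No estimator does better, because among intervals of a given length the centred one has the largest Gaussian mass.\qed

\subsection{The conditional variance at a point}
We now prove Theorem \ref{T.main}(c). We work in lattice units. Let $V_U(x)$ be the averaged conditional variance of $\phi(x)$ for the GFF vanishing outside $U$. By the Markov property, $V_U(x)$ is nondecreasing in $U$.

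\emph{Upper bound.} We may replace $D_n$ by a square $U$ of side $Cn$ centred at the point. Then $\phi(x)=X(F)$, where $F$ is the gradient of the Green function and $|F|^2=\frac1{2\pi}\log n+O(1)$. At distance $d\ge1$ from $x$, the function $F$ is $O(d^{-1})$ and its increments are $O(d^{-2})$.

Use the block estimator with blocks of a fixed side $\ell$. The projection $\overline F$ satisfies $|F-\overline F|^2\le C\ell^{-1}\log n+O_\ell(1)$. The risk for $X(\overline F)$ is $\frac{\cV(B)}{\ell(\ell-1)}|\overline F|^2$. Letting $n\to\infty$ and then $\ell\to\infty$ gives
\[
V_U(x)\le(\sigma^2+o(1))\frac{\log n}{2\pi}.
\]

\emph{Lower bound.} Let $U_N:=\{1,\dots,N-1\}^2$ and $\overline V_N:=N^{-2}\sum_xV_{U_N}(x)$. Revealing the field on the central cross of $U_{2N}$ leaves four independent copies of the problem in $U_N$. Let $\widehat\phi$ and $\widehat\phi'$ be the conditional means before and after this is done. By orthogonality,
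\[
\overline V_{2N}-\overline V_N=(2N)^{-2}\,\E\sum_x\big(\widehat\phi'(x)-\widehat\phi(x)\big)^2 .
\]
Bound the right side from below by its first $K$ Fourier sine modes. The contribution of each mode is the difference of its risks before and after the cross is revealed. Both risks converge, by part (a) applied in the unit square and in its four quarters. Let $G$ and $G'$ be the Green functions of the unit square and of the union of its quarters. Letting $K\to\infty$ gives
\[
\liminf_N\big(\overline V_{2N}-\overline V_N\big)\ge\sigma^2\int_{(0,1)^2}(G-G')(x,x)\,dx=\sigma^2\,\frac{\log2}{2\pi}.
\]
For the equality, $2\pi(G-G')(x,x)$ is the logarithm of a ratio of conformal radii, and its average is $\log 2$ by scaling.

Hence $\overline V_N\ge(\sigma^2-o(1))\frac1{2\pi}\log N$ along powers of two. Choose such an $N$ of order $n$, small enough that every translate of $U_N$ containing $x_n$ lies in $D_n$. Then $V_{D_n}(x_n)\ge\max_yV_{U_N}(y)\ge\overline V_N$.\qed

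\section{The conditional variance jumps}\label{S.jump}

\begin{proposition}\label{P.jump}
If $\sigma(T)>0$, then $T^2\sigma(T)^2\ge4\pi$.
\end{proposition}

\begin{proof}
Write $\gamma(n):=\gamma_1(n)$. We have $0<|\E S_1|^2\le\gamma(n)\le1$. Fix a large odd integer $L$. Let $\mathsf R$ be a square made of $L^2$ translates of $\Lambda_n$, which we call cells. As a graph, $\mathsf R$ is $\Lambda_{n'}$ with $2n'+1=L(2n+1)$. We prove that
\begin{equation}\label{E.growth}
\liminf_{n\to\infty}\frac{\gamma(n')}{\gamma(n)}\ge c\,L^{2-T^2\sigma^2/(2\pi)},
\end{equation}
with $c>0$ independent of $L$. If $T^2\sigma^2<4\pi$, the right side exceeds $2$ for large $L$. Iterating then contradicts $\gamma\le1$.

\emph{Step 1: a flow from a cell to the boundary.}
For a cell $P$, let $\nu_P$ be the uniform probability on its right column. Define $\nu_{\mathsf R}$ in the same way. Call $P$ central if it is at least $L/4$ cells away from the boundary.

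Fix a central cell $P$, and view the cells as the vertices of an $L\times L$ grid. Consider the unit current flow from the right neighbour of $P$ that leaves the grid uniformly through its right side. Its energy is $\frac1{2\pi}\log L+O(1)$. Reroute the part that passes through $P$ along the ring of eight cells around $P$. Then add one unit of flow from $P$ to its right neighbour. These changes cost $O(1)$ in energy. We obtain a flow $I$ from $P$ that leaves $P$ only through its right side.

We turn $I$ into a function $F^P$ on the edges of $\mathsf R$. Set $F^P=0$ inside $P$. In any other cell, let $I_l$ and $I_r$ be the rightward flows through its left and right sides, and let $s=2n+1$. Number the horizontal edges of each row from $0$ (entering the cell) to $s$ (leaving it). Give the $i$-th edge the value
\[
\frac1s\Big(\Big(1-\frac is\Big)I_l+\frac is\,I_r\Big).
\]
Do the same vertically, and discard the edges that leave $\mathsf R$. Since $I$ is conserved away from $P$,
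\[
\ip{F^P,\nabla h}=\ip{\nu_{\mathsf R}-\nu_P,h}\qquad\text{for all }h .
\]
As $n\to\infty$, the function $F^P$ is macroscopic. By convexity, its limiting energy is at most that of $I$, hence at most $\frac1{2\pi}\log L+C$.

\emph{Step 2: first and second moments.}
Let $\chi_P$ be the copy of $\chi_1$ in $P$. Build $\cE(F^P)$ with blocks that lie inside cells, and set
\[
S_P:=\chi_P\,e^{iT\cE(F^P)} .
\]
This variable has charge $\nu_{\mathsf R}$, and its two factors are independent. By \eqref{E.gamma} and Lemma \ref{L.clt},
\[
\operatorname{Re}\E[S_P]\ge\gamma(n)\big(cL^{-T^2\sigma^2/(4\pi)}-o(1)\big),\qquad\E|S_P|^2=\gamma(n).
\]

Let $P'\ne P$ be another central cell. The expectation $\E[S_P\overline{S_{P'}}]$ factorises over the cells and the edges between cells, and all factors have modulus at most $1$. The factor from $P$ is $\E[\chi_Pe^{-iT\cE(F^{P'}\1_P)}]$. Identify $P$ with $\Lambda_n$. By the definition of $\chi_1$, the Cauchy--Schwarz inequality and Lemma \ref{L.phase}, the modulus of this factor is at most
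\[
\sqrt{\gamma(n)}\ \Big\|\E\big[S_1e^{-iTX(F^{P'}\1_P)}\mid\cO_P\big]\Big\|_2=o\big(\sqrt{\gamma(n)}\big).
\]
The same holds for the factor from $P'$. Hence $\E[S_P\overline{S_{P'}}]=o(\gamma(n))$.

There are of order $L^2$ central cells. The last inequality in \eqref{E.gamma}, applied in $\mathsf R$ to $\sum_PS_P$, gives \eqref{E.growth}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T.jump}]
By Proposition \ref{P.sigma}, $T\sigma(T)$ is nondecreasing and upper semicontinuous. It is therefore right-continuous. Let $T_c:=\inf\{T:\sigma(T)>0\}$.

By \cite[Theorem 1.1(b)]{GS}, if $T$ is large enough, then for the Dirichlet GFF in $Q$ every estimator of $\phi_n(0)$ based on $e^{iT\phi_n}$ has mean square error at least $c\log n$ for large $n$. With Theorem \ref{T.main}(c), this shows that $T_c<\infty$.

By Proposition \ref{P.jump}, we have $T^2\sigma(T)^2\ge4\pi$ for all $T>T_c$. In particular $T_c>0$, and right-continuity extends the inequality to $T=T_c$. Since $\sigma(T_c)<1$, we conclude that $T_c>2\sqrt\pi$.
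\end{proof}

\section{A conjecture on the critical point}

By Theorem \ref{T.main}, two conditionally independent copies of the field differ in the limit by $\sqrt2\,\sigma$ times a GFF. For such a field, $\cos(T(\phi^1-\phi^2))$ has scaling dimension $T^2\sigma^2/(2\pi)$. It is marginal exactly when $T^2\sigma^2=4\pi$. This suggests the following analogue of the Nelson--Kosterlitz relation \cite{NK}.

\begin{conjecture}
We have $T_c^2\,\sigma(T_c)^2=4\pi$.
\end{conjecture}

Theorem \ref{T.jump} proves one of the two inequalities. For the other, one would have to show that $\sigma$ stays positive under a small decrease of $T$ whenever $T^2\sigma^2>4\pi$. Our arguments also leave open the upper bound $T_c\le2\sqrt{2\pi}$ conjectured in \cite{GS}. Finally, for $T<T_c$ we obtain a pointwise mean square error $o(\log n)$, and not the bounded error that \cite{GS} obtains for small $T$.

\begin{thebibliography}{EKPS}

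\bibitem[AJ]{AJ} J.~Aru and J.~Junnila. Reconstructing the base field from imaginary multiplicative chaos. \emph{Bull. Lond. Math. Soc.} 53 (2021). arXiv:2006.05917.

\bibitem[BD]{BD} A.~Beurling and J.~Deny. Espaces de Dirichlet I. Le cas \'el\'ementaire. \emph{Acta Math.} 99 (1958).

\bibitem[BPR]{BPR} R.~Bauerschmidt, J.~Park and P.-F.~Rodriguez. The Discrete Gaussian model, I. Renormalisation group flow at high temperature. \emph{Ann. Probab.} 52 (2024).

\bibitem[EKPS]{EKPS} W.~Evans, C.~Kenyon, Y.~Peres and L.~J.~Schulman. Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.} 10 (2000).

\bibitem[ES]{ES} R.~G.~Edwards and A.~D.~Sokal. Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm. \emph{Phys. Rev. D} 38 (1988).

\bibitem[FKG]{FKG} C.~M.~Fortuin, P.~W.~Kasteleyn and J.~Ginibre. Correlation inequalities on some partially ordered sets. \emph{Comm. Math. Phys.} 22 (1971).

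\bibitem[FS]{FS} J.~Fr\"ohlich and T.~Spencer. The Kosterlitz--Thouless transition in two-dimensional abelian spin systems and the Coulomb gas. \emph{Comm. Math. Phys.} 81 (1981).

\bibitem[GS]{GS} C.~Garban and A.~Sep\'ulveda. Statistical reconstruction of the Gaussian free field and KT transition. arXiv:2002.12284.

\bibitem[Lam]{Lam} P.~Lammers. A dichotomy theory for the height functions of the BKT transition. arXiv:2211.14365.

\bibitem[LL]{LL} G.~F.~Lawler and V.~Limic. \emph{Random Walk: A Modern Introduction}. Cambridge University Press, 2010.

\bibitem[NJ]{NJ} A.~Nahum and J.~L.~Jacobsen. Bayesian critical points in classical lattice models. arXiv:2504.01264.

\bibitem[NK]{NK} D.~R.~Nelson and J.~M.~Kosterlitz. Universal jump in the superfluid density of two-dimensional superfluids. \emph{Phys. Rev. Lett.} 39 (1977).

\bibitem[OAI]{OAI} OpenAI. BKT universality for height and planar spin fields. Preprint, September 2026, \texttt{github.com/openai/math}.

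\bibitem[RSD]{RSD} O.~Regev and N.~Stephens-Davidowitz. An inequality for Gaussians on lattices. \emph{SIAM J. Discrete Math.} 31 (2017).

\bibitem[She]{She} S.~Sheffield. \emph{Random surfaces}. Ast\'erisque 304 (2005).

\end{thebibliography}

\end{document}
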